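# Optimal $L_p$ estimation of a sparse mean in Gaussian functional data: an elbow at $p=4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean of a Gaussian process observed with noise at $m$ points, when the mean has $s$ nonzero coefficients in a uniformly bounded orthonormal basis. The oracle inequalities of Bunea, Wegkamp and Ivanescu imply that thresholding has $L_p$ error at most of order $\sigma s^{1-1/p}\sqrt{\log m}$, where $\sigma^2$ bounds the spectrum of the covariance of the empirical coefficients. We construct one estimator, using neither $s$ nor $p$, with error of order $\sigma\sqrt{s\log m}$ for $2\le p\le4$. For $4<p<\infty$ the bound has the additional term $\sigma s^{1-2/p}(\log m\,\log 2s)^{1/p}$.

We prove lower bounds in white noise for $s\le m^{1/2-\delta}$. Our rate is optimal, logarithms included, for every bounded basis when $p\le4$ and for the Walsh basis when $p>4$. For the Fourier basis and $p>4$ it is optimal within a factor $(\log 2s)^{1/p}$. In these two bases no coordinatewise rule improves on the thresholding rate, so all such rules lose a power of $s$ for every $2<p<\infty$. We do not give an efficient algorithm for our estimator.

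## 1. Introduction

We consider the estimation of a mean function $f$ from $n\ge2$ independent curves, each recorded at the points $t_1,\dots,t_m$:
$$Y_{ij}=f(t_j)+Z_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m. \tag{1}$$
The $Z_i$ are independent copies of a centered Gaussian process with covariance $\Gamma$. The $\varepsilon_{ij}$ are independent $N(0,\sigma_\varepsilon^2)$ errors, independent of the $Z_i$, with $\sigma_\varepsilon>0$.

Bunea, Wegkamp and Ivanescu (2009) threshold the least squares coefficients of $f$ in an orthonormal basis. Assuming only second moments, they prove oracle inequalities in the $L_2$ and supremum norms as $n\to\infty$. Suppose that the basis is uniformly bounded, as their Fourier basis is, and that $f$ has $s$ nonzero coefficients. At noise level $\sigma$, their two bounds are then of order $\sigma\sqrt{s\log m}$ and $\sigma s\sqrt{\log m}$. Interpolation gives $\sigma s^{1-1/p}\sqrt{\log m}$ in $L_p$.

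The gap between the two bounds arises because discarded coefficients can add up to a tall, narrow peak. The $L_p$ norms measure how tall and how wide such peaks of the error can be. We ask how much of the interpolated bound is forced by the model, and how much is due to thresholding.

Our contribution has two parts: (1) we show that the interpolated bound is the exact rate for coordinatewise rules; (2) we show that the minimax rate is smaller by a power of $s$, and attain it adaptively. With $L=\log m$, white noise and $s\le m^{1/2-\delta}$, the rates divided by $\sigma$ are as follows.

| | $2\le p\le4$ | $4<p<\infty$ |
|---|---|---|
| Coordinatewise rules, Fourier or Walsh | $s^{1-1/p}\sqrt L$ | $s^{1-1/p}\sqrt L$ |
| All estimators, Walsh | $\sqrt{sL}$ | $\sqrt{sL}+s^{1-2/p}(L\log 2s)^{1/p}$ |
| All estimators, Fourier | $\sqrt{sL}$ | the Walsh rate, within $(\log 2s)^{1/p}$ |

In particular, the $L_4$ and $L_2$ rates coincide, and $4$ is the largest exponent with this property.

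We now review related work. The $L_2$ theory of thresholding goes back to Donoho and Johnstone (1994). Its extension to $L_p$ uses unconditional bases [see Kerkyacharian and Picard (2000)], which excludes the Fourier and Walsh systems. Temlyakov (1998) showed that noiseless trigonometric thresholding can lose a factor $s^{|1/2-1/p|}$ against the best $s$-term approximation. The interpolation exponents also appear in recent $L_p$ guarantees for sparse recovery [see, e.g., Adcock, Brugiapaglia and Gupta (2026)]. Goldenshluger (2009) aggregates estimators in $L_p$ by testing residuals against probe functions, but for $p>2$ his remainder terms involve norm ratios that can be large.

The value of $f$ at one point is a linear functional of a sparse vector. Optimal rates for such functionals are due to Cai and Low (2004), Collier, Comminges and Tsybakov (2017) and Xie and Huang (2025). Van Doornmalen, Molina, Verdugo and Verschae (2026) obtain the sample complexity of sparse Walsh polynomials in the supremum norm, where hard thresholding attains their bound. Thus existing results support thresholding at both ends of the scale. We are not aware of an earlier determination of the minimax rate for $2<p<\infty$.

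Our proofs use several ideas from elsewhere. We combine probe functions with the principle of choosing the simplest fit whose residuals resemble noise, as in Davies and Kovac (2001). The probes come from exponential weights, which Zhang (2002) used to bound covering numbers. Charging all accuracy levels to a single relative entropy is the descent method of Burstein, Iosevich and Krause (2026), and Lemma 7 is a randomized version of it. Lemma 8 is a relative of the selection theorems of Bourgain (1989) and Talagrand (1995). We obtain the exact logarithms by applying these tools separately to each amplitude layer of the residuals. The lower bound combines the sparse mixtures used for linear functionals with a count of subspaces, an obstruction that Błasiok et al. (2019) used in compressed sensing.

Section 2.2 defines the estimator and Section 2.3 gives its oracle inequalities. Section 2.4 contains the lower bounds and Section 2.5 an application to confidence bands. Section 3 gives examples. The proofs are in the Appendix.

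## 2. Methodology

### 2.1. Preliminaries

Let $\mathbb P_m$ be the uniform measure on the design. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\mathbb P_m$. For $x\in\mathbb R^m$, $|x|_q$ is the usual norm and $|x|_0$ is the number of nonzero entries. Let $\phi_1,\dots,\phi_m$ be orthonormal in $L_2(\mathbb P_m)$, with
$$\max_k\|\phi_k\|_\infty\le B.$$
Write $\Phi x=\sum_kx_k\phi_k$ and $f=\Phi\mu$. The real Fourier basis on $t_j=j/m$ has $B=\sqrt2$. The Walsh basis consists of the characters of a vector space over $\mathbb F_2$ with $m$ elements, and has $B=1$.

Let $\hat\mu^{(i)}$ be the coefficient vector of the $i$-th observed curve, and let $\hat\mu$ be the average of these vectors. Then $\hat\mu\sim N(\mu,\Sigma)$. We let $\sigma$ be any number with
$$\sigma^2\ \ge\ \lambda_{\max}(\Sigma)=\frac{\lambda_{\max}\big((\Gamma(t_j,t_{j'}))_{j,j'}\big)+\sigma_\varepsilon^2}{nm}. \tag{2}$$
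By *white noise* we mean $Z_i\equiv0$ and $\sigma^2=\sigma_\varepsilon^2/(nm)$.

Throughout, $m$ exceeds an absolute constant, and
$$L=\log m,\qquad \Lambda=\lceil\log_2m\rceil,\qquad J=\lceil4\sqrt L\rceil.$$
Constants $C$ may change from line to line and depend only on $B$. Constants $C_p$ may also depend on $p$.

For $1\le\ell\le\Lambda$ define
$$\mathcal H_\ell=\{h:\|h\|_1\le1,\ \|h\|_\infty\le2^\ell\},\qquad \|g\|_{(\ell)}=\max_{h\in\mathcal H_\ell}\langle h,g\rangle .$$
This norm is the average over $[0,2^{-\ell}]$ of the decreasing rearrangement of $|g|$. Every $h\in\mathcal H_\ell$ has $\|h\|_2^2\le2^\ell$, so
$$\|g\|_{(\ell)}\le\min\{\|g\|_\infty,\ 2^{\ell/2}\|g\|_2\}. \tag{3}$$
A dyadic decomposition of $[0,1]$ and Hardy's inequality give, for $p\ge2$,
$$\|g\|_p^p\le2\sum_{\ell=1}^\Lambda2^{-\ell}\|g\|_{(\ell)}^p\le2^{p+2}\|g\|_p^p. \tag{4}$$

### 2.2. An estimator based on residual tests

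We begin with an informal motivation, ignoring logarithms and taking $\sigma=1$. Suppose that an error function has $s$ bounded coefficients and reaches height $\lambda$ on a fraction $\rho$ of the design. That level set can be described by about $(s/\lambda)^2$ parameters. The error is therefore visible in the residuals unless $\lambda^2\rho\lesssim(s/\lambda)^2$, that is, unless $\lambda^4\rho\lesssim s^2$. This is the source of the exponent $4$.

*The probes.* Let $\mathcal D=\{\pm\phi_k/B:1\le k\le m\}$. Consider a random walk whose state is a probability vector $w$ on $\mathcal D$ and a step size $\eta$. Initially $w$ is uniform and $\eta=1$. Each move is one of the following, with probability $1/3$ each.

1. Halve $\eta$.
2. Draw a design point $t$ and a sign $\omega$ uniformly. Multiply each $w(d)$ by $e^{\omega\eta d(t)}$ and renormalize.
3. Stop and output $v=\sum_{d\in\mathcal D}w(d)\,d$.

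Let $\Pi$ be the law of the output. It has countable support and depends only on the basis. For each $v$ and $\ell$, fix $h_{v,\ell}\in\mathcal H_\ell$ with $\langle h_{v,\ell},v\rangle=\|v\|_{(\ell)}$.

*The tests.* For integers $0\le b<J$ put
$$\psi_b(y)=\operatorname{sgn}(y)\min\{(|y|-b)_+,1\},\qquad\theta_b=e^{-b^2/16}.$$
Then $\sum_b\psi_b(y)=y$ for $|y|\le J$. Given $h\in\mathcal H_\ell$ and an integer $H\ge1$, write $h_k=\langle h,\phi_k\rangle$ and
$$T_0=\varnothing,\qquad T_b=\{k:|h_k|>\theta_b\sqrt{2^\ell/H}\}\quad(b\ge1).$$
A vector $z\in\mathbb R^m$ *passes* $(h,\ell,H)$ if
$$\Big|\sum_kh_kz_k\Big|\le2\sqrt{2^\ell H}, \tag{5}$$
$$\Big|\sum_{k\notin T_b}h_k\psi_b(z_k)\Big|\le16\,\theta_b\sqrt{2^\ell H}\qquad(0\le b<J), \tag{6}$$
$$\#\{k\in T_b:|z_k|>b\}\le16H/b^2\qquad(1\le b<J). \tag{7}$$
Let $\mathcal G$ be the set of $z$ with $|z|_\infty\le J$ such that
$$\Pi\{v:\ z\text{ does not pass }(h_{v,\ell},\ell,H)\}\le e^{-H/2} \tag{8}$$
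for all $1\le\ell\le\Lambda$ and all integers $H\ge20L$. This set contains the Euclidean unit ball. It is compact by Fatou's lemma, because (5)–(7) are closed conditions.

*The estimator.* We set
$$\tilde f=\Phi\tilde\mu,\qquad\tilde\mu\in\operatorname{argmin}\{|x|_0:\ \hat\mu-x\in\sigma\mathcal G\}. \tag{9}$$
Minimizers are chosen measurably throughout.

*Unknown noise level.* The covariance need not be estimated. Put $n_0=\min(n,m)$ and
$$\xi_i=\frac{\hat\mu^{(1)}+\dots+\hat\mu^{(i)}-i\hat\mu^{(i+1)}}{\sqrt{n\,i(i+1)}},\qquad1\le i<n_0 .$$
For $\xi\ne0$, let $\tau(\xi)$ be the least $t\in2^{\mathbb Z}$ such that $\xi\in2^rt\,\mathcal G$ for all integers $r\ge0$. The *data-driven version* of an estimator replaces $\sigma$ by $\hat\sigma=\max_i\tau(\xi_i)$.

### 2.3. Oracle inequalities in $L_p$

Define
$$\Psi_p(s)=\begin{cases}\sqrt{sL},&2\le p\le4,\\ \sqrt{sL}+s^{1-2/p}(L\log2s)^{1/p},&4<p<\infty.\end{cases}$$

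**Theorem 1.** *Assume (1), (2) and $|\mu|_0\le s$, where $1\le s\le m$. With probability at least $1-m^{-6}$,*
$$\|\tilde f-f\|_p\le C_p\,\sigma\,\Psi_p(s)\qquad\text{for all }2\le p<\infty. \tag{10}$$
*The same bound holds for $(\mathbb E\|\tilde f-f\|_p^2)^{1/2}$. The data-driven version satisfies (10) with probability at least $1-2/n_0$.*

Below the elbow, exact sparsity is not needed. Put
$$\mathcal O_p(g)=\min_{x\in\mathbb R^m}\big\{\|g-\Phi x\|_p+\sigma\sqrt{|x|_0L}\big\},$$
and let $\tilde f_p$ minimize $\mathcal O_p$ over $\{\Phi x:\hat\mu-x\in\sigma\mathcal G\}$.

**Theorem 2.** *Assume (1) and (2), and let $2\le p<4$. For every $f$, with probability at least $1-m^{-6}$,*
$$\|\tilde f_p-f\|_p\le C_p\min_{x\in\mathbb R^m}\big\{\|f-\Phi x\|_p+\sigma\sqrt{|x|_0\log m}\big\}.$$
*The data-driven version satisfies this with probability at least $1-2/n_0$.*

The approximation term is the best sparse approximation error in $L_p$, while the estimation term has the size familiar from $L_2$. The next theorem shows that no such inequality holds for $p>4$.

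### 2.4. Lower bounds

In this section $0<\delta<1/2$ and $2\le p<\infty$ are fixed. The constant $c>0$ and the lower limit $m_0$ on $m$ depend only on $\delta$ and $p$.

**Theorem 3.** *Assume white noise, $m\ge m_0$ and $1\le s\le m^{1/2-\delta}$. For every estimator $\hat f$ there is a $\mu$ with $|\mu|_0\le s$ such that, with probability at least $1/2$,*
$$\|\hat f-f\|_p\ge c\,\sigma\times\begin{cases}\sqrt{sL}&\text{for any orthonormal basis},\\ \sqrt{sL}+s^{1-2/p}L^{1/p}&\text{for the Fourier basis and }p>4,\\ \sqrt{sL}+s^{1-2/p}(L\log2s)^{1/p}&\text{for the Walsh basis and }p>4.\end{cases}$$

*Remark.* The theorem remains true for every $\Gamma$ with $\sigma^2=\sigma_\varepsilon^2/(nm)$, since one can simulate the $Z_i$ and add them to white noise data. The optimality statements therefore extend to all models in which the largest eigenvalue of $(\Gamma(t_j,t_{j'}))$ is $O(\sigma_\varepsilon^2)$. Stationary autoregressions with fixed parameters are examples.

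Call $\hat f=\Phi\hat x$ a *coordinatewise rule* if
$$\hat x_k=g_k(\hat\mu_k,\mathcal S,W),\qquad1\le k\le m.$$
Here the $g_k$ are arbitrary measurable functions and $\mathcal S$ is the vector of order statistics of $\hat\mu$. The random element $W$ is independent of $\hat\mu$, and its law does not depend on $\mu$.

Taking $W$ to be the sample variances gives the hard and soft threshold estimators of Bunea, Wegkamp and Ivanescu. Through $\mathcal S$, the class also includes thresholds chosen from $\hat\mu$ by unbiased risk estimation or false discovery rate control.

**Theorem 4.** *Assume white noise, $m\ge m_0$ and $1\le s\le m^{1/2-\delta}$. For the Fourier and Walsh bases,*
$$c\,\sigma s^{1-1/p}\sqrt L\ \le\ \inf_{\hat f\text{ coordinatewise}}\ \sup_{|\mu|_0\le s}\big(\mathbb E\|\hat f-f\|_p^2\big)^{1/2}\ \le\ C_p\,\sigma s^{1-1/p}\sqrt L .$$

### 2.5. Confidence bands

The bands of Bunea, Wegkamp and Ivanescu add one term for each retained coefficient. In white noise their average width is therefore linear in the number retained. Narrower bands are available if a bound on $s$ is known and a fraction of the design may be missed. The latter relaxation is studied by Cai, Low and Ma (2014).

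**Theorem 5.** *Under the assumptions of Theorem 1, the following holds with probability at least $1-m^{-6}$. For every $1\le\ell\le\Lambda$, the band*
$$\tilde f(t_j)\pm C\sigma\sqrt s\,\big\{(\ell2^\ell L)^{1/4}+\ell^{3/2}\sqrt L\big\}$$
*contains $f(t_j)$ at all but at most $2^{-\ell}m$ design points. With $\hat\sigma$ in both the estimator and the width, the probability is at least $1-2/n_0$.*

For a missed fraction $\rho$, the width is $\sigma\sqrt s\,\rho^{-1/4}$ up to logarithms. The $L_2$ bound and Chebyshev's inequality give only $\sigma\sqrt s\,\rho^{-1/2}$.

## 3. Examples

Let $N\le m/8$ be a power of two. A *block* $V$ indexes $N$ consecutive cosines of the Fourier basis, or a coset of an $N$-element subspace of Walsh characters. There are at least $m/(4N)$ disjoint blocks.

In the Fourier case, $|\Phi1_V(t)|\le\sqrt2\min\{N,1/(2\operatorname{dist}(t,\mathbb Z))\}$. In the Walsh case, $|\Phi1_V|$ equals $N$ on a set of measure $1/N$ and vanishes elsewhere. In both cases $\|\Phi1_V\|_{p/(p-1)}\le C_pN^{1/p}$, so Hölder's inequality gives
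$$\Big|\sum_{k\in V}x_k\Big|\le C_pN^{1/p}\|\Phi x\|_p\qquad\text{for all }x\in\mathbb R^m. \tag{11}$$

*1. A peak that thresholding misses.* In white noise, let $\mu=\sigma\sqrt L\,1_V$ with $s=N\le m^{1/4}$. Thresholding at $2\sigma\sqrt L$ returns zero with probability tending to one as $m\to\infty$. By (11), its $L_4$ error is at least a constant times $\sigma s^{3/4}\sqrt L$. Theorem 1 gives $\sigma s^{1/2}\sqrt L$, without assuming that the support has any structure.

*2. Variances alone do not permit an improvement.* Let $Z_i=\sigma_0\sqrt n\,\zeta_i\Phi1_V$ with standard normal $\zeta_i$, and let $\sigma_\varepsilon^2=nm\sigma_0^2$. Every $\hat\mu_k$ has variance at most $2\sigma_0^2$. The laws under $\mu=0$ and $\mu=\sigma_01_V$ have Kullback–Leibler divergence at most $1/2$. By (11) and the two-point method, every estimator has maximal risk at least of order $\sigma_0N^{1-1/p}$. The eigenvalue in (2) thus cannot be replaced by the largest variance.

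*3. Unequal noise levels.* Partition the indices into groups $I$. Suppose that the covariance of $(\hat\mu_k)_{k\in I}$ has largest eigenvalue at most $\sigma_I^2$, and that $\mu$ has $s_I$ nonzero entries in $I$. Apply (9) to each $\hat\mu1_I$ at level $\sigma_I$, and add the results. Lemma 6 and Proposition 9 bound the error by $C_p\sum_{I:s_I\ge1}\sigma_I\Psi_p(s_I)$, with probability at least $1-m^{-5}$.

We leave three questions open: the factor $(\log2s)^{1/p}$ for the Fourier basis when $p>4$, the endpoint $p=4$ of Theorem 2, and whether the rates can be attained in polynomial time.

## Appendix A. Proofs

Lemma 6 shows that the noise lies in $\sigma\mathcal G$ with high probability. Lemmas 7 and 8 and Proposition 9 are deterministic statements about $\mathcal G$.

**Lemma 6.** *If $z$ is centered Gaussian with covariance $\preceq I$, then $\mathbb P(z\notin\mathcal G)\le m^{-6}$. Moreover, under (1) and (2), with probability at least $1-2/n_0$ we have $\hat\mu-\mu\in\hat\sigma\mathcal G$ and $\hat\sigma\le2\sigma$.*

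**Proof.** We use Theorem 1 of Chen, Dafnis and Paouris (2015). It states that if a centered Gaussian vector $z$ has variances $\nu_k$ and covariance $\preceq\operatorname{diag}(p_k\nu_k)$, then
$$\mathbb E\prod_kG_k(z_k)\le\prod_k\big(\mathbb E\,G_k(z_k)^{p_k}\big)^{1/p_k}$$
for nonnegative measurable $G_k$. Taking $p_k=1/\nu_k$ gives
$$\log\mathbb E\,e^{\sum_kF_k(z_k)}\le\sum_k\nu_k\log\mathbb E\,e^{F_k(z_k)/\nu_k}. \tag{12}$$
Coordinates with $\nu_k=0$ may be omitted, because all our $F_k$ vanish at zero.

Let $X\sim N(0,\nu)$ with $0<\nu\le1$. By symmetry and $|\psi_0(X)|\le|X|$,
$$\nu\log\mathbb E\,e^{u\psi_0(X)/\nu}\le\nu\log\mathbb E\cosh(uX/\nu)=u^2/2 .$$
Since $\sum_kh_k^2\le2^\ell$, Chernoff's bound and (12) show that (6) with $b=0$ fails with probability at most $2e^{-H}$. The Gaussian tail bound gives the same for (5).

Now let $b\ge1$ and $|u|\le1/8$. We use $\mathbb P(|X|>b)\le e^{-b^2/(2\nu)}$, $\cosh y\le1+y^2e^{|y|}/2$ and $\nu^{-1}e^{-b^2/(8\nu)}\le3$. They give
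$$\nu\log\mathbb E\,e^{u\psi_b(X)/\nu}\le\frac{u^2}{2\nu}e^{-3b^2/(8\nu)}\le2\theta_b^4u^2,\qquad
\nu\log\mathbb E\,e^{b^21\{|X|>b\}/(8\nu)}\le\theta_b^6. \tag{13}$$

For $k\notin T_b$ take $u_k=h_k/(8\theta_b\sqrt{2^\ell/H})$. Then $|u_k|\le1/8$ and $2\theta_b^4\sum u_k^2\le H$. By (12) and (13), $|\sum_{k\notin T_b}u_k\psi_b(z_k)|>2H$ has probability at most $2e^{-H}$. This event is the failure of (6).

Also $\#T_b\le H/\theta_b^2$. The second bound in (13) therefore shows that (7) fails with probability at most $e^{-H}$.

Thus $z$ fails a given $(h,\ell,H)$ with probability at most $4Je^{-H}$. By Fubini's theorem and Markov's inequality, (8) fails for given $\ell$ and $H$ with probability at most $4Je^{-H/2}$. Hence
$$\mathbb P(z\notin\mathcal G)\le me^{-J^2/2}+4J\Lambda\sum_{H\ge20L}e^{-H/2}\le m^{-6}.$$

For the second claim, note that $\xi_0=\hat\mu-\mu$ and $\xi_1,\dots,\xi_{n_0-1}$ are independent $N(0,\Sigma)$ vectors. By exchangeability, $\tau(\xi_0)\le\hat\sigma$ with probability at least $1-1/n_0$. In that case $\xi_0\in\hat\sigma\mathcal G$.

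Inside the unit cube, $\psi_0$ is the identity and the left sides of (6) and (7) vanish for $b\ge1$. So if $z\in\mathcal G$ and $|z|_\infty\le1$, then $z/2\in\mathcal G$.

Choose $t\in2^{\mathbb Z}\cap[\sigma,2\sigma)$. Suppose that $\xi_i/(2^rt)\in\mathcal G$ for $0\le r\le\lceil\log_2J\rceil$. The last of these vectors lies in the unit cube, so $\tau(\xi_i)\le t$. The first claim and a union bound give $\mathbb P(\hat\sigma>2\sigma)\le n_0m^{-5}\le1/n_0$. ∎

**Lemma 7.** *Let $z,z'\in\mathcal G$, and let $x\in\mathbb R^m$ satisfy $B|x|_1\le R$. Let $\mathcal I\subseteq\{1,\dots,\Lambda\}$, and let $0<a_\ell\le R$ be such that $2^{-\ell/8}a_\ell$ is nondecreasing on $\mathcal I$. There are positive integers $H_\ell$ with*
$$\sum_{\ell\in\mathcal I}a_\ell^2H_\ell/\ell\le C_1R^2L, \tag{14}$$
*where $C_1$ is absolute, and with the following property. For every $\ell\in\mathcal I$ and every integer $H\ge H_\ell$, there is an $h\in\mathcal H_\ell$ such that both $z$ and $z'$ pass $(h,\ell,H)$ and*
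$$\|\Phi x\|_{(\ell)}\le\langle h,\Phi x\rangle+2a_\ell. \tag{15}$$

**Proof.** Rescaling $x$ and the $a_\ell$, we may take $R=1$. Then $u=\Phi x$ equals $\sum_dw_*(d)\,d$ for some probability vector $w_*$ on $\mathcal D$.

Use the potential $\mathrm{KL}(w_*\|w)$, which is nonnegative and initially at most $\log2m$. Write $v=\sum_dw(d)\,d$ for the current mean. Since $|d(t)|\le1$, Hoeffding's lemma shows that an update at $(t,\omega)$ lowers the potential by
$$\omega\eta u(t)-\log\sum_dw(d)e^{\omega\eta d(t)}\ \ge\ \omega\eta(u-v)(t)-\eta^2/2. \tag{16}$$

We define a steered walk. It has one stage for each $\ell\in\mathcal I$, taken in decreasing order. At stage $\ell$, first halve $\eta$ as often as needed to reach $a_\ell/8<\eta\le a_\ell/4$. This is possible because the $a_\ell$ decrease from stage to stage.

Then, as long as $\|u-v\|_{(\ell)}>a_\ell$, take the least integer $r\ge0$ for which
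$$E_r=\{t:|u-v|(t)>2^ra_\ell/4\}\quad\text{satisfies}\quad\mathbb P_m(E_r)\ge4^{-r}2^{-\ell}.$$
Such an $r$ exists, since otherwise
$$\|u-v\|_{(\ell)}\le\frac{a_\ell}4+2^\ell\sum_{r\ge0}\frac{2^ra_\ell}4\,\mathbb P_m(E_r)\le\frac{3a_\ell}4 .$$
Update at a uniform point $t\in E_r$, with $\omega=\operatorname{sgn}(u-v)(t)$.

By (16), this update lowers the potential by at least $2^ra_\ell^2/64$. Each stage therefore has bounded length. If $\Delta_\ell$ is the total decrease during stage $\ell$, then $\sum_\ell\Delta_\ell\le\log2m$.

We compare the steered walk with the original one. The log likelihood ratio of the update just described is at most
$$\log(6\cdot4^r2^\ell)\le3\ell2^r.$$
The updates in stage $\ell$ thus contribute at most $192\,\ell\Delta_\ell/a_\ell^2$. Each halving, and the final stop, contributes $\log3$.

Let $Q$ be the law of the moves of the steered walk stopped after stage $\ell$, and let $P$ be that of the original walk. Put $G_\ell=-\log\Pi\{v:\|u-v\|_{(\ell)}\le a_\ell\}$. Every steered path ends in this set, so $e^{-G_\ell}\ge\mathbb E_Q(P/Q)$. By Jensen's inequality,
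$$G_\ell\le\mathbb E_Q\log\frac QP\le C\log\frac2{a_\ell}+192\sum_{\ell'\in\mathcal I,\ \ell'\ge\ell}\frac{\ell'\,\mathbb E\Delta_{\ell'}}{a_{\ell'}^2}.$$

For $\ell'\ge\ell$ we have $\ell'/\ell\le1+\ell'-\ell$ and $a_\ell^2/a_{\ell'}^2\le2^{-(\ell'-\ell)/4}$. Also $\sum_\ell a_\ell\le C$. Exchanging the order of summation gives, with absolute constants,
$$\sum_{\ell\in\mathcal I}a_\ell^2(G_\ell+L)/\ell\le CL+C\sum_{\ell'}\mathbb E\Delta_{\ell'}\le CL.$$
So $H_\ell=\lceil20(G_\ell+L)\rceil$ satisfies (14).

If $H\ge H_\ell$, then $H\ge20L$ and $2e^{-H/2}<e^{-G_\ell}$. By (8), there is a $v$ with $\|u-v\|_{(\ell)}\le a_\ell$ such that both $z$ and $z'$ pass $(h_{v,\ell},\ell,H)$. For $h=h_{v,\ell}$,
$$\|u\|_{(\ell)}\le\langle h,v\rangle+a_\ell\le\langle h,u\rangle+2a_\ell.\qquad∎$$

**Lemma 8.** *Let $z,z'\in\mathcal G$ and $1\le b<J$. If $|y|_\infty\le2$ and $y$ is supported on $\Omega_b=\{k:\max(|z_k|,|z_k'|)>b\}$, then for every $\ell$,*
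$$\|\Phi y\|_{(\ell)}\le C\sqrt{|y|_0}\,\big(\sqrt{\ell L}/b+\theta_b2^{\ell/2}\big).$$

**Proof.** We may assume that $\Omega_b\ne\varnothing$. Let $A<\infty$ be the supremum of $\|\Phi y\|_{(\ell)}/\sqrt{|y|_0}$ over all such nonzero $y$. Fix one of them and put
$$K=|y|_0,\qquad R=2BK,\qquad a=B\sqrt{512\,C_1\ell LK}/b.$$
If $a>R$, then $\|\Phi y\|_{(\ell)}\le a$ by (3).

Otherwise apply Lemma 7 to $y$, with $\mathcal I=\{\ell\}$ and $a_\ell=a$. It gives $1\le H_\ell\le b^2K/128$. We may therefore take $H=\lfloor b^2K/128\rfloor$, which is at least $K/256$. For the resulting probe $h$, (7) gives
$$\#(T_b\cap\Omega_b)\le32H/b^2\le K/4.$$
Splitting the sum $\sum_kh_ky_k$ according to membership of $T_b$, we get
$$\langle h,\Phi y\rangle\le2K\theta_b\sqrt{2^\ell/H}+\|\Phi(y1_{T_b})\|_{(\ell)}\le32\,\theta_b\sqrt{2^\ell K}+A\sqrt K/2.$$

In either case, using (15) in the second,
$$\|\Phi y\|_{(\ell)}/\sqrt K\le32\,\theta_b2^{\ell/2}+A/2+C\sqrt{\ell L}/b.$$
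Take the supremum over $y$ and subtract $A/2$. ∎

**Proposition 9.** *If $z,z'\in\mathcal G$ differ in at most $s$ coordinates, then $g=\Phi(z-z')$ satisfies*
$$\|g\|_p\le C_p\Psi_p(s),\qquad\|g\|_{(\ell)}\le C\sqrt s\,\big\{(\ell2^\ell L)^{1/4}+\ell^{3/2}\sqrt L\big\}$$
*for all $2\le p<\infty$ and $1\le\ell\le\Lambda$.*

**Proof.** Write $g=\sum_{b<J}g_b$, where $g_b=\Phi x^b$ and $x^b_k=\psi_b(z_k)-\psi_b(z_k')$. We have $|x^b|_0\le s$ and $|x^b|_\infty\le2$. For $b\ge1$, $x^b$ is supported on $\Omega_b$.

*Step 1: one layer.* Fix $b$ with $x^b\ne0$, and put $\lambda_\ell=\|g_b\|_{(\ell)}$. By (3),
$$\lambda_\ell\le\min\{2Bs,\ 2\sqrt{2^\ell s}\}. \tag{17}$$
Let $\mathcal I$ be any set on which $2^{-\ell/8}\lambda_\ell$ is nondecreasing. Apply Lemma 7 to $x^b$ with $R=2Bs$, $a_\ell=\lambda_\ell/4$ and $H=H_\ell$. Define $\gamma_\ell$ by $\lambda_\ell^2H_\ell=\gamma_\ell\,\ell s^2L$. Then (14) reads $\sum_{\mathcal I}\gamma_\ell\le C$.

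In (15), bound the coordinates outside $T_b$ by (6), and those inside by (7) and Lemma 8. For $\ell\in\mathcal I$ this gives
$$\frac{\lambda_\ell}2\le32\,\theta_b\sqrt{2^\ell H_\ell}+\frac{C\sqrt{H_\ell}}b\Big(\frac{\sqrt{\ell L}}b+\theta_b2^{\ell/2}\Big).$$
The second term is absent when $b=0$, here and in the next display. Multiplying by $\lambda_\ell$ gives
$$\lambda_\ell^2\le Cs\,\theta_b\sqrt{\gamma_\ell\,\ell2^\ell L}+Cs\,\ell L/b^2 .$$
Together with (17), this yields
$$\lambda_\ell\le C\sqrt s\,\big\{(\theta_b^2\gamma_\ell\,\ell2^\ell L)^{1/4}+\beta_{\ell b}\big\}\qquad(\ell\in\mathcal I), \tag{18}$$
where $\beta_{\ell0}=0$ and $\beta_{\ell b}=\min\{\sqrt{\ell L}/b,\ 2^{\ell/2}\}$ for $b\ge1$. Taking $\mathcal I$ to be a singleton shows that (18) holds for every $\ell$ with $\gamma_\ell$ replaced by a constant.

*Step 2: the terms $\beta_{\ell b}$.* For $p\ge2$ and $b\ge1$,
$$\beta_{\ell b}\le(\sqrt{\ell L}/b)^{1-1/p}\,2^{\ell/(2p)},\qquad\sum_{1\le b<J}b^{-1+1/p}\le p\,(4\sqrt L)^{1/p}.$$
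Hence $D_{b,p}=(\sum_\ell2^{-\ell}\beta_{\ell b}^p)^{1/p}$ satisfies
$$\sum_bD_{b,p}\le C_p\sqrt L. \tag{19}$$
The same two inequalities with $p=2\ell$ give $\sum_b\beta_{\ell b}\le C\ell^{3/2}\sqrt L$. Summing (18) over $b$ now proves the bound on $\|g\|_{(\ell)}$.

*Step 3: $p\le4$.* It suffices to treat $p=4$. For the layer $b$, let $\mathcal I$ be the set of $\ell$ at which $2^{-\ell/8}\lambda_\ell$ equals its running maximum. It contains $1$. Given $\ell'$, let $\ell$ be the largest element of $\mathcal I$ not exceeding $\ell'$. Then $\lambda_{\ell'}\le2^{(\ell'-\ell)/8}\lambda_\ell$, so
$$2^{-\ell'}\lambda_{\ell'}^4\le2^{-(\ell'-\ell)/2}\,2^{-\ell}\lambda_\ell^4.$$
By (4) and (18),
$$\|g_b\|_4^4\le C\sum_{\ell\in\mathcal I}2^{-\ell}\lambda_\ell^4\le Cs^2\Big(\theta_b^2\Lambda L\sum_{\ell\in\mathcal I}\gamma_\ell+D_{b,4}^4\Big).$$
Thus $\|g_b\|_4\le C\sqrt s\,(\sqrt{\theta_bL}+D_{b,4})$. Summing over $b$ and using (19) gives $\|g\|_4\le C\sqrt{sL}$.

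*Step 4: $p>4$.* Put $\rho=\theta_bL\log(2s)/s^2$. If $2^\ell\rho\le1$, then $2^\ell\le s^2/\theta_b$, and so $\ell\le C\log(2s)/\theta_b$. Use (18) for these $\ell$ and (17) for the others. This gives
$$\lambda_\ell\le Cs\min\{1,(2^\ell\rho)^{1/4}\}+C\sqrt s\,\beta_{\ell b}.$$
Since $p>4$, we have $\sum_\ell2^{-\ell}\min\{1,(2^\ell\rho)^{p/4}\}\le C_p\rho$. By (4),
$$\|g_b\|_p\le C_p\,\theta_b^{1/p}s^{1-2/p}(L\log2s)^{1/p}+C\sqrt s\,D_{b,p}.$$
Sum over $b$ and use (19). ∎

### A.1. Proof of Theorems 1 and 5

Put $z=(\hat\mu-\mu)/\sigma$ and $z'=(\hat\mu-\tilde\mu)/\sigma\in\mathcal G$. By Lemma 6, $z\in\mathcal G$ with probability at least $1-m^{-6}$. On this event $\mu$ is feasible in (9), so $|\tilde\mu|_0\le s$ and $|z-z'|_0\le2s$.

Since $\tilde f-f=\sigma\Phi(z-z')$, Proposition 9 gives (10). It also gives Theorem 5, because $\mathbb P_m(|g|>\|g\|_{(\ell)})\le2^{-\ell}$ for every $g$. The data-driven claims follow in the same way from the second part of Lemma 6.

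For the risk, note that always $\|\tilde f-f\|_p\le Bm\sigma(J+|z|_\infty)$. By the Cauchy–Schwarz inequality, the event $z\notin\mathcal G$ contributes at most $Cm^2\sigma^2L\cdot m^{-3}$ to $\mathbb E\|\tilde f-f\|_p^2$. ∎

### A.2. Proof of Theorem 2

Work on the event $z=(\hat\mu-\mu)/\sigma\in\mathcal G$, where $\mathcal O_p(\tilde f_p)\le\mathcal O_p(f)$. Put $A=2\mathcal O_p(f)/\sigma$. There are $z'\in\mathcal G$, a vector $x$ and a function $e$ with
$$(\tilde f_p-f)/\sigma=\Phi(z-z')=\Phi x+e,\qquad\|e\|_p+\sqrt{|x|_0L}\le A.$$
Projecting onto the support of $x$ gives $|x|_2\le2J\sqrt{|x|_0}+\|e\|_2\le CA$. Hence $R=B|x|_1\le CA^2/\sqrt L$.

Fix $\ell$ and put $a=A(\ell2^\ell)^{1/4}$. If $a\ge R$, then $\|\Phi x\|_{(\ell)}\le a$. Otherwise Lemma 7 with $\mathcal I=\{\ell\}$ gives $H_\ell\le C\ell A^4/a^2$. By (15) and (5),
$$\|\Phi x\|_{(\ell)}\le4\sqrt{2^\ell H_\ell}+\|e\|_{(\ell)}+2a\le Ca+\|e\|_{(\ell)}.$$
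For $p<4$ the series $\sum_\ell2^{-\ell}(\ell2^\ell)^{p/4}$ converges. The two inequalities in (4) then give $\|\Phi x\|_p\le C_pA$, which proves the claim. The data-driven version follows from the second part of Lemma 6. ∎

### A.3. Proof of Theorem 3

By sufficiency and scaling, we observe $\hat\mu\sim N(\mu,I)$ and allow randomized estimators. We use Fano's inequality in the following form. If $\mathrm{KL}(P_r\|P_0)+\log2\le\frac14\log M$ for $1\le r\le M$, then every test among $P_1,\dots,P_M$ has average error probability at least $3/4$.

*The term $\sqrt{sL}$.* By Lemma 4.10 of Massart (2007), for $s\le m/4$ there are $M$ sets of size $s$ whose pairwise symmetric differences have more than $s/2$ elements, with $\log M\ge\frac15s\log(m/s)$. In our range $\log M\ge sL/10$.

Multiply the indicators of these sets by $\sqrt L/10$. The resulting means have divergence $sL/200$ from $N(0,I)$, and they are $c\sqrt{sL}$ apart in $L_2$. Fano's inequality and $\|\cdot\|_p\ge\|\cdot\|_2$ prove the first bound.

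*The second term.* Let $p>4$. Put $\mathcal L=L$ in the Fourier case and $\mathcal L=L\log2s$ in the Walsh case. If $s\le\mathcal L$, then $\mathcal L\le L\log(2L^2)$ and
$$s^{1-2/p}\mathcal L^{1/p}\le\sqrt s\,\mathcal L^{1/2-1/p}\le C_p\sqrt{sL}.$$
The first bound then suffices.

Assume $s>\mathcal L$, and choose a power of two $N$ with
$$s^2/(\delta\mathcal L)\le N<2s^2/(\delta\mathcal L).$$
For large $m$ we have $2s\le N\le m^{1-2\delta}$.

In the Fourier case let $\mathcal V$ be a family of at least $m/(4N)$ disjoint blocks of size $N$. In the Walsh case let $\mathcal V$ consist of all subspaces with $N$ elements. Counting graphs of linear maps shows that there are at least $(m/N)^{\log_2N}$ of them. In both cases $\log\#\mathcal V\ge\delta\mathcal L$, and distinct members share at most $N/2$ elements.

Draw $V$ uniformly from $\mathcal V$. Let $\mu_k$, $k\in V$, be independent Bernoulli variables with mean $q=s/(8N)$, and let $\mu_k=0$ elsewhere. Let $P_V$ be the law of $\hat\mu$ given $V$. Bounding the divergence of each coordinate by its $\chi^2$ divergence gives
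$$\mathrm{KL}\big(P_V\,\|\,N(0,I)\big)\le Nq^2(e-1)\le\delta\mathcal L/32 .$$

By (11), the functions $q\Phi1_V$ are $2\Delta$-separated in $L_p$, where
$$\Delta=c\,sN^{-1/p}\ge c\,s^{1-2/p}\mathcal L^{1/p}.$$
Fano's inequality gives $\|\hat f-q\Phi1_V\|_p\ge\Delta$ with probability at least $3/4$.

Rosenthal's inequality at each design point gives
$$\mathbb E\|f-q\Phi1_V\|_p^p\le C_p\{(Nq)^{p/2}+Nq\}\le C_ps^{p/2}.$$
By Markov's inequality, the events $\|f-q\Phi1_V\|_p>C_p\sqrt s$ and $|\mu|_0>s$ each have probability at most $1/8$. So there is a $\mu$ with $|\mu|_0\le s$ for which
$$\|\hat f-f\|_p\ge\Delta-C_p\sqrt s$$
with probability at least $1/2$.

If $\Delta\ge2C_p\sqrt s$, the right side is at least $\Delta/2$. Otherwise $\Delta$ is dominated by the first bound. Taking the larger of the two bounds completes the proof. ∎

### A.4. Proof of Theorem 4

Take $\sigma=1$. For the upper bound use $\hat x_k=\hat\mu_k1\{|\hat\mu_k|>J\}$. When $|\hat\mu-\mu|_\infty\le J$, the error has at most $s$ nonzero coefficients, each bounded by $2J$. Now apply $\|g\|_p\le\|g\|_2^{2/p}\|g\|_\infty^{1-2/p}$. The complementary event is handled as in A.1.

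For the lower bound, fix a coordinatewise rule and let $\mathcal R=\sup_{|\mu|_0\le s}\mathbb E\|\hat f-f\|_p^2$, which we may assume finite. Take a power of two $N\in(s/2,s]$ and disjoint blocks $V_1,\dots,V_M$ of size $N$, with $M\ge m/(4N)$. Put $\kappa=\sqrt{\delta L}$.

Suppose that $\mu=\kappa1_S$, where $\#S=N-1$ and $k\notin S$. The law of $(\hat\mu_k,\mathcal S,W)$ is the same for all such $S$. So $e_k=\mathbb E\hat x_k^2$ does not depend on $S$.

Choosing $S\subset V_1$ and using $\|\cdot\|_2\le\|\cdot\|_p$ gives $\sum_{k\notin V_1}e_k\le\mathcal R$. Hence some block $V$ satisfies $\sum_{k\in V}e_k\le\mathcal R/(M-1)$.

Now let $\mu=\kappa1_V$. For $k\in V$, the likelihood ratio with respect to the mean $\kappa1_{V\setminus\{k\}}$ has second moment $e^{\kappa^2}=m^\delta$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\sum_{k\in V}|\hat x_k|\le m^{\delta/2}\sum_{k\in V}\sqrt{e_k}\le\Big(\frac{m^\delta N\mathcal R}{M-1}\Big)^{1/2}\le\sqrt{\mathcal R},$$
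because $m^\delta N/(M-1)\le8m^{-\delta}\le1$ for large $m$. By (11),
$$\kappa N-\sqrt{\mathcal R}\le\mathbb E\sum_{k\in V}(\mu_k-\hat x_k)\le C_pN^{1/p}\sqrt{\mathcal R}.$$
Therefore $\sqrt{\mathcal R}\ge c\,s^{1-1/p}\sqrt L$. ∎
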